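# A Short Proof that ELI Queries Are Learnable under DL-Lite Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Funk, Jung, and Lutz about basic DL-Lite, which has no role inclusions or functional roles. Under such an ontology, satisfiable ELI queries (ELIQs) over a known finite signature can be learned in polynomial time with membership queries and one initial equivalence query. Membership queries suffice if the ontology has no concept disjointness constraints. Our proof rests on a single count: each hypothesis has more variables than its predecessor, and none has more than the target. It also yields their result that frontiers of satisfiable ELIQs can be computed in polynomial time.

## 1 Introduction

In Angluin's model of exact learning [1], a learner identifies an unknown object by questioning an oracle. The model suits query construction when one person knows the query language and another knows which answers are intended. Ten Cate and Dalmau [5] showed that, without an ontology, ELIQs can be learned in polynomial time from membership queries. Funk, Jung, and Lutz treated restricted classes of queries under EL ontologies [7], and then all ELIQs under basic DL-Lite ontologies [8]. They later covered richer dialects of DL-Lite [9]; see also Funk's thesis [6]. This paper simplifies the proof of the main theorem of [8].

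The setting is as follows. The learner is given an ontology O and a finite signature Σ that includes the symbols of O. The oracle holds an ELIQ q_T over Σ that is satisfiable w.r.t. O. A *membership query* consists of an ABox 𝒜 and an individual a, and reveals whether 𝒜, O ⊨ q_T(a). An *equivalence query* proposes an ELIQ. If that ELIQ is not equivalent to q_T w.r.t. O, the oracle returns a pair (𝒜, a) on which the two differ. The learner must output an ELIQ equivalent to q_T. It runs in *polynomial time* if the time spent up to any moment is polynomial in the sizes of O, Σ, q_T, and the counterexamples received so far.

The main theorem of [8] says that such a learner exists that uses membership queries and one initial equivalence query, and that the equivalence query is unnecessary without concept disjointness constraints. We prove this in full as Theorem 2. We also prove the main technical result of [8], on frontiers, as Theorem 1.

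The proofs in [8, 9] reduce both problems to ontologies in normal form. They then construct a frontier of a query without redundant variables, verify that its members are strictly more general than the query, and analyze cycle removal and generalization as separate phases. Three changes shorten this.

1. *One preorder on atoms carries the ontology.* To get rid of an atom, we discard the atoms that imply it. This rule governs both minimization and the frontier construction. The reductions to normal form and the conditions on which concept atoms may be dropped disappear.
2. *Completeness of the frontier is read off a countermodel.* One induction on concepts replaces the explicit construction of homomorphisms.
3. *Progress is measured by sections instead of containment.* We only check that the projection from a new hypothesis to the old one has no right inverse. This forces the number of variables to grow, whether we break a cycle or pass to the frontier. A target with n variables is therefore found in fewer than n rounds, whereas the argument in [8] gives a bound of order n²|Σ|. Strictness of the frontier needs no separate proof, because it is the learner's stopping condition.

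Much is inherited. Alternating minimization with frontier steps is the strategy of [5, 8], and cycle doubling is used in [7, 8, 10]. Copies of a variable indexed by atoms, and the descent argument in Lemma 3, come from ten Cate and Dalmau [5], who build on Nešetřil and Tardif [11]. Attaching full copies of the query, also behind anonymous elements, is from [8]. Our Lemma 6 strengthens Lemma 6(2) of [8] from variables to atoms. This lets us apply to every round the count that [8] uses for cycle doubling.

The only external fact needed for the learning theorem is the tractability of reasoning about basic concepts. Theorem 1 also uses the tractability of ELIQ evaluation, as does its proof in [8].

## 2 Preliminaries

**Ontologies and ABoxes.** A *role* is a role name r or its inverse r⁻, where r⁻⁻ = r. *ELI concepts* are built from ⊤ and concept names using ⊓ and ∃R.C. The *basic concepts* are ⊤, the concept names, and the concepts ∃R, short for ∃R.⊤. A *DL-Lite ontology* has finitely many axioms of the forms B₁ ⊑ B₂, B₁ ⊓ B₂ ⊑ ⊥, and R₁ ⊓ R₂ ⊑ ⊥, for basic concepts Bᵢ and roles Rᵢ. *DL-Lite⁻* excludes the second form. An *ABox* is a finite set of assertions A(a), ⊤(a), and r(a,b). The semantics is the usual one.

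We fix O and Σ, and form atoms over Σ only. Whether O ⊨ B₁ ⊑ B₂, and whether a basic concept is satisfiable w.r.t. O, can be decided in polynomial time [2, 4].

**Queries.** A *conjunctive query* (CQ) q is a finite set of atoms B(y) and r(y,z), with B a basic concept, together with an answer variable x. We always include ⊤(x), and we identify R(y,z) with R⁻(z,y). We write var(q) for the set of variables and |q| for the number of atoms.

The role atoms are the edges of an undirected multigraph on var(q), in which loops and parallel edges count as cycles. If this multigraph is a tree, then q is a *tree CQ*. An *ELIQ* is a tree CQ without atoms ∃R(y). We identify ELIQs with ELI concepts.

Atoms ∃R(y) take the place of the fresh concept names used in [8], and are only abbreviations. The *expansion* q⁺ replaces each ∃R(y) with R(y, yR), where yR is a new variable. If q is a tree CQ, then q⁺ is an ELIQ. For e ∈ var(q⁺), let q⁺[e] be q⁺ with e as its answer variable.

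A *homomorphism* from q to an interpretation I maps var(q) into I so that all atoms become true. The images of x under homomorphisms are the *answers* to q in I. We write 𝒜, O ⊨ q(a) if a is an answer in all models of 𝒜 and O. A CQ is *satisfiable* if it has an answer in some model of O. We write q ⊆_O p if, in every model of O, all answers to q are answers to p, and ≡_O for mutual containment.

**Saturation.** An atom γ *implies* an atom α, written γ ⊢ α, in the following cases:

- γ = α;
- γ = B′(y), α = B(y), and O ⊨ B′ ⊑ B;
- γ = R(y,z), α = B(y), and O ⊨ ∃R ⊑ B.

This relation is a preorder, and substitutions of variables preserve it. A role atom is implied only by itself, while ⊤(y) is implied by every atom that mentions y. Let sat(q) be the set of atoms implied by some atom of q. We call q *saturated* if q = sat(q). A homomorphism from q to a model of O is also one from sat(q).

**Universal model.** Let q be satisfiable. To build the interpretation U_q, start with the variables and role atoms of q, and give each variable y the type tp(y) = {B | B(y) ∈ sat(q)}. Then, recursively, for each element t and each ∃R ∈ tp(t), add a new element tR with the edge R(t, tR) and the type

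  tp(tR) = {B | O ⊨ ∃R⁻ ⊑ B}.

The new elements are called *traces*. A concept name holds at t iff it belongs to tp(t). Note that U_q contains q⁺. The next lemma is standard.

**Lemma 1.** *Let q be a satisfiable CQ.*

1. *U_q is a model of O, and the basic concepts that hold at t are exactly those in tp(t).*
2. *For all e ∈ var(q⁺) and CQs p, we have q⁺[e] ⊆_O p iff e is an answer to p in U_q.*

*Proof.* Every homomorphism h from q⁺ to a model of O extends to U_q. Indeed, h(t) satisfies tp(t) for all t ∈ var(q⁺). This property persists when we send each further trace tR to an R-successor of h(t).

If ∃R ∈ tp(t), then t has the R-successor tR. Conversely, an R-edge leaving t ends in tR, is an atom of q, or leads from t = t′R⁻ to t′. In each case ∃R ∈ tp(t). This proves the claim about types. Types are closed under subsumption, so the inclusions of O hold. So do the disjointness constraints, because U_q maps to some model of O and homomorphisms preserve violations.

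In Point 2, "only if" follows from Point 1, and "if" from the extension property. ∎

Taking e = x and reading q⁺ as an ABox, we obtain

  q ⊆_O p ⇔ x is an answer to p in U_q ⇔ q⁺, O ⊨ p(x).  (1)

In particular, our containment agrees with the one defined through ABoxes in [8].

We write π: p → U_q for a homomorphism that sends the answer variable of p to that of q. If there is one, then p is satisfiable and q ⊆_O p. For saturated q, we use two further observations. An atom over var(q) is true in U_q iff it belongs to q. Moreover, every edge of U_q at a variable of q belongs to q⁺.

## 3 Computing Frontiers

**Definition 1.** A *frontier* of an ELIQ q w.r.t. O is a finite set F of ELIQs such that

1. q ⊆_O p for all p ∈ F;
2. p ⊈_O q for all p ∈ F;
3. whenever an ELIQ E satisfies q ⊆_O E and E ⊈_O q, some p ∈ F satisfies p ⊆_O E.

**Theorem 1.** *Given a DL-Lite ontology O and an ELIQ q that is satisfiable w.r.t. O, one can compute a frontier of q w.r.t. O in polynomial time.*

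In this section we construct a set that meets Conditions 1 and 3. In place of Condition 2, its members have the following property, which is all that the learner needs. Condition 2 is recovered at the end of Section 4.

**Definition 2.** A *section* of π: p → U_q is a map s: var(q) → var(p) that preserves the answer variable and satisfies s(q) ⊆ sat(p) and π(s(y)) = y for all y. We call p a *proper lift* of q if some π: p → U_q has no section.

Let q be a saturated and satisfiable tree CQ, rooted at its answer variable x. Put ε_x = ⊤(x). For y ≠ x, let ε_y be the role atom that joins y to its parent. Define

  Γ_y = {α ∈ q | α mentions y and ε_y ⊬ α}.

Thus Γ_y consists of the role atoms that join y to its children, and of some atoms B(y).

Working upwards from the leaves, we define a concept C_α for each α ∈ Γ_y. It describes a copy of y at which the part of q beginning with α is missing. Its conjuncts are:

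- **(a)** A, for each concept name A with A(y) ∈ q and A(y) ⊬ α;
- **(b)** ∃S.q⁺[e], for each S(y,e) ∈ q⁺ with S(y,e) ⊬ α;
- **(c)** if α = R(y,z), then ∃R.C_β for each β ∈ Γ_z.

The empty conjunction is ⊤. In (b), the element e can be the parent of y, a child of y, or a trace. Set

  F_q = {C_α | α ∈ Γ_x}.

For example, let O = {A ⊑ ∃r} and q = {⊤(x), A(x), A′(x), ∃r(x)}. The atoms A(x), A′(x), and ∃r(x) give, in this order,

  A′ ⊓ ∃r.∃r⁻.(A ⊓ A′),  A ⊓ ∃r.∃r⁻.(A ⊓ A′),  A′.

**Lemma 2.** *F_q has O(|q|³) atoms in total and can be computed in polynomial time.*

*Proof.* For z ≠ x and β ∈ Γ_z, Clause (c) calls C_β only for α = ε_z. Hence each C_β is used once in building all of F_q. It contributes at most |q| conjuncts of the kinds (a) and (b), each with O(|q|) atoms. ∎

**Lemma 3.** *Every C_α ∈ F_q is a proper lift of q.*

*Proof.* View C_α as an ELIQ with a separate subtree for each existential conjunct. For each C_β used in building it, including C_α itself, let v_β be the top variable of C_β. Define π: C_α → U_q by sending v_β to y if β ∈ Γ_y, and each variable in a copy of q⁺ to its original.

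Suppose that π has a section s. Since s(x) = v_α, we can choose a deepest y such that s(y) = v_β for some β. Then β ∈ Γ_y. Some atom γ of C_α implies s(β). This atom mentions v_β, and π(γ) ⊢ β.

The atom γ is neither ⊤(v_β) nor the edge to the parent of v_β, since ε_y implies the images of these atoms but not β. The side conditions in (a) and (b) rule out those clauses. So γ comes from (c). That is, β = R(y,z) and γ = R(v_β, v_δ) for some δ ∈ Γ_z. As s(β) is a role atom, it equals γ. Thus s(z) = v_δ, contrary to the choice of y. ∎

**Lemma 4.** *If E is an ELIQ with q ⊆_O E and E ⊈_O q, then C_α ⊆_O E for some α ∈ Γ_x.*

*Proof.* For α ∈ Γ_y, describe the part of q beginning with α by a concept D_α:

- if α = B(y), then D_α = B;
- if α = R(y,z), then D_α = ∃R.⊓{D_β | β ∈ Γ_z}.

Then q ≡_O ⊓{D_α | α ∈ Γ_x}, since each omitted atom is implied by some ε_y. As E ⊈_O q, there are a model I of O, an atom α ∈ Γ_x, and an element of I that satisfies E but not D_α. Moreover, x satisfies E in U_q. It therefore suffices to prove the following.

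*Claim.* Let G be an ELI concept, y ∈ var(q), and α ∈ Γ_y. Suppose that y satisfies G in U_q, and that some element d of I satisfies G but not D_α. Then C_α ⊆_O G.

We use induction on G. The cases of ⊤ and conjunction are immediate.

Let G = A. Then A(y) ∈ q. We have A(y) ⊬ α, since d satisfies A but not D_α. So A is a conjunct of C_α by (a).

Let G = ∃S.G′. Choose S(y,e) ∈ q⁺ such that e satisfies G′ in U_q, and choose an S-successor d′ of d that satisfies G′ in I.

- If S(y,e) = α, then d′ violates D_β for some β ∈ Γ_e, because d violates D_α. By induction C_β ⊆_O G′, and (c) provides the conjunct ∃S.C_β.
- If S(y,e) ≠ α, then S(y,e) ⊬ α. Otherwise α = B(y) with O ⊨ ∃S ⊑ B, and d would satisfy D_α. So (b) provides the conjunct ∃S.q⁺[e], and q⁺[e] ⊆_O G′ by Lemma 1. ∎

## 4 Learning ELIQs

**Theorem 2.** *ELIQs over a given finite signature that are satisfiable w.r.t. the given ontology can be learned in polynomial time*

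1. *under DL-Lite ontologies, with membership queries and at most one initial equivalence query;*
2. *under DL-Lite⁻ ontologies, with membership queries alone.*

*In Point 1, no equivalence query is needed if a satisfiable CQ q₀ with q₀ ⊆_O q_T is part of the input.*

Call a CQ p *positive* if it is satisfiable and p ⊆_O q_T. Every CQ that we test will be a subset or a proper lift of a satisfiable CQ, and thus satisfiable. By (1), one membership query with the ABox p⁺ then decides whether p is positive.

**Algorithm 1.** Input: O, Σ, and a positive CQ q₀.

```
q := minimize(q₀)
while some p ∈ next(q) is positive do
    q := minimize(p)
return q⁺
```

Here next(q) is F_q if q is a tree CQ, and {double(q)} otherwise. We describe the two subroutines, and then show how to obtain q₀.

**The minimize subroutine.** Call q *minimal* if it is inclusion-minimal among the saturated positive CQs with its answer variable x. For an atom α, put

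  q − α = {γ ∈ q | γ ⊬ α}.

For α = ⊤(y), this deletes the variable y.

On a positive input p, the subroutine starts with q = sat(p). It considers once each α ∈ sat(p) with ⊤(x) ⊬ α, and replaces q by q − α if that CQ is positive. This takes polynomial time.

**Lemma 5.** *For positive p, the CQ minimize(p) ⊆ sat(p) is minimal. Every minimal CQ is connected.*

*Proof.* By transitivity of ⊢, each step preserves saturation. Suppose that the result q has a proper subset q′ that is a saturated positive CQ, and take α ∈ q ∖ q′. No atom of q′ implies α. In particular ⊤(x) ⊬ α, so α was considered. The CQ tested at that moment included q′ and was therefore positive. Hence α was removed, a contradiction.

Now let q be minimal and let q′ be the component of x in q. Then q′ is saturated, and U_{q′} is the component of x in U_q. Since q_T is connected, any homomorphism q_T → U_q stays within U_{q′}. So q′ is positive, and q′ = q. ∎

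The next lemma is the heart of the termination argument.

**Lemma 6.** *Let q be minimal, let p be connected, saturated, and positive, and let π: p → U_q. Then q ⊆ π(p), that is, every atom of q is the image of an atom of p.*

*Proof.* Both q and π(p) are closed under ⊢ and contain ⊤(x). Hence q′ = q ∩ π(p) is a saturated CQ. We show that π: p → U_{q′}. Then q′ ⊆_O p ⊆_O q_T, and minimality gives q′ = q.

Let γ ∈ p. If π(γ) mentions only variables of q, then it belongs to q, and thus to q′.

Otherwise π(γ) mentions an element of the tree T of traces rooted at some yR with y ∈ var(q). The only edge between T and the rest of U_q is R(y, yR). Since p is connected and its answer variable is mapped outside T, this edge is the image of an atom R(u,w) ∈ p. Saturation gives ∃R(u) ∈ p, so ∃R(y) ∈ q′. Hence U_{q′} contains the edge R(y, yR) and all of T with unchanged types, as the type of a trace depends only on its last role. So π(γ) is true in U_{q′}. ∎

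**Lemma 7.** *Let q be minimal.*

1. *|var(q)| ≤ |var(q_T)|.*
2. *If p is a positive proper lift of q, then minimize(p) has more variables than q.*

*Proof.* For Point 1, apply Lemma 6 to a homomorphism sat(q_T) → U_q, which exists by (1).

For Point 2, take π: p → U_q without a section, and let p′ = minimize(p). By Lemma 5, we can apply Lemma 6 to the restriction of π to p′. Thus q ⊆ π(p′). If p′ had at most |var(q)| variables, this restriction would be a bijection from var(p′) to var(q). Its inverse would preserve the answer variable and map q into p′ ⊆ sat(p). It would thus be a section of π. ∎

**The double subroutine.** Let q be positive and contain a cycle. Choose a role atom ρ = r(u,w) on that cycle. Take two disjoint copies of q, with variables (y,0) and (y,1), and replace the two copies of ρ by

  r((u,0), (w,1)) and r((u,1), (w,0)).

The result, with answer variable (x,0), is double(q).

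**Lemma 8.** *The CQ p = double(q) is a positive proper lift of q.*

*Proof.* The projection π(y,i) = y is a homomorphism p → U_q. A section would choose a copy (y, i_y) of each y. The index i_y would change along ρ and along no other role atom. This is impossible, since ρ lies on a cycle.

Both copies of a variable have the type of the original. So U_p consists of two copies of U_q, with the copies of ρ crossed. Each element (t,i) satisfies the same concept names as t. For each role R, its R-successors project onto the R-successors of t. By induction, (t,i) and t satisfy the same ELI concepts. In particular (x,0) satisfies q_T, so p is positive by (1). ∎

**The initial CQ.** Suppose that O contains a constraint B₁ ⊓ B₂ ⊑ ⊥. Following [8], pose B₁ ⊓ B₂ as an equivalence query. Since q_T is satisfiable, the oracle returns a counterexample (𝒜, a). All queries agree on ABoxes that are unsatisfiable w.r.t. O. Hence 𝒜 is satisfiable, and so 𝒜, O ⊨ q_T(a). Let q₀ have answer variable a and consist of the Σ-assertions of 𝒜, together with ⊤(b) for each individual b. It is positive, because the discarded symbols occur in neither O nor q_T.

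Now let O be a DL-Lite⁻ ontology. As in [8, 9], we build q₀ directly, giving each role its own edges. Let r₁, …, r_k be the role names r ∈ Σ for which ∃r is satisfiable. The variables of q₀ are the residues modulo 2k+1, and the answer variable is 0. For each residue i, include

- ⊤(i), and A(i) for each satisfiable concept name A ∈ Σ;
- r_j(i, i+j) for 1 ≤ j ≤ k.

Read q₀ as an interpretation. A basic concept holds everywhere if it is satisfiable, and nowhere otherwise. So the inclusions of O hold. The residues ±1, …, ±k are distinct, so distinct roles have disjoint extensions. If R ⊓ R ⊑ ⊥ belongs to O, then ∃R is unsatisfiable and R is empty. Thus q₀ is a model of O.

Since q_T is satisfiable, it uses only satisfiable concept names and the roles r_j and r_j⁻. It can therefore be mapped into q₀ from the root downwards, starting at 0. So q₀ is positive.

*Proof of Theorem 2.* Run Algorithm 1 on q₀, and let n = |var(q_T)|. By Lemma 5, every hypothesis q is minimal and connected. It is thus a tree CQ or contains a cycle, and next(q) is defined. By Lemmas 3 and 8, all members of next(q) are proper lifts of q.

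By Lemma 7, the number of variables increases in every round and never exceeds n. So there are fewer than n rounds, and every hypothesis has size polynomial in n and |Σ|. By Lemma 2, each round and the final loop test take time polynomial in n and the sizes of O and Σ. The first call to minimize takes time polynomial in the sizes of q₀, O, and Σ.

When the loop stops, q is a tree CQ by Lemma 8, and no member of F_q is contained in q_T. Since q ⊆_O q_T, Lemma 4 gives q_T ⊆_O q. Hence q⁺ is an ELIQ equivalent to q_T. ∎

It remains to prove Theorem 1. We use the following result of Bienvenu, Ortiz, Šimkus, and Xiao [3]: given a DL-Lite ontology O, an ABox 𝒜 that is satisfiable w.r.t. O, an individual a, and an ELIQ E, one can decide in polynomial time whether 𝒜, O ⊨ E(a). (Disjointness constraints do not affect answers on satisfiable ABoxes. The concept ⊤ can be simulated by a fresh name that is asserted for all individuals and subsumes every ∃R.)

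*Proof of Theorem 1.* Let Σ consist of the symbols of O and q. Run Algorithm 1 with q₀ = q_T = q, answering its membership queries by the result just cited. This takes polynomial time and ends with a tree CQ q′ ≡_O q. The set F_{q′} satisfies Condition 1 of Definition 1 by Lemma 3, and Condition 3 by Lemma 4. It satisfies Condition 2 because the loop has stopped. ∎

## 5 Outlook

Our argument relies on the fact that, in a satisfiable CQ, every entailed atom already follows from a single atom. This fails once ontologies admit conjunction on the left-hand side, and frontiers can then be exponentially large [8]. It remains true with role inclusions, which are covered in [9] but not here. Saturation then creates parallel edges, so both Γ_y and the doubling step would need to change. It would be interesting to know whether the same count gives a short proof for that dialect, and whether it extends to linear tuple-generating dependencies of bounded arity.
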